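\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\zpp}{\ensuremath{\mathrm{ZPP}}}
\newcommand{\lin}{\bar f}
\newcommand{\exc}{\mathit{exc}}
\newcommand{\inn}{\mathit{in}}
\newcommand{\out}{\mathit{out}}

\begin{document}

\title{Tight Approximation Bounds for\\ Nonuniform Bribery with Discounts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In Faliszewski's nonuniform bribery the briber pays separately for
  each point that a voter moves, and a cheapest bribery is a min-cost
  flow. We ask what can be done when voters give discounts for moving
  several points at once. For every finite set of subadditive price
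  tables we determine the best polynomial-time approximation ratio,
  assuming $\np\neq\zpp$. Here voters are unweighted and use all their
  points, and zero-price and unbribable voters are allowed. The best
  ratio equals the largest discount in the tables, so it is optimal to
  ignore the discounts and compute a flow. Under the same assumption,
  the best ratio for priced microbribery in Copeland$^{0.5}$ with a
  fixed even number $n$ of voters is $2n/(n+2)$, and with unit prices
  and arbitrarily many voters it is $2$. We also show that this problem
  is $\np$-complete, although a polynomial-time algorithm for it had
  been announced. Our method further shows that, unless $\np=\zpp$,
  the trivial ratio $k$ is optimal for directed fixed-charge flow with
  integer capacities at most a constant $k$.
\end{abstract}

\section{Introduction}

The cost of changing the outcome of an election is of interest both to
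a campaign manager and to anyone who wants to know how robust the
outcome is. Faliszewski, Hemaspaandra, and Hemaspaandra~\cite{FHH09}
formalized it as the bribery problem, in which a voter has one price
that buys any change of the vote. Faliszewski~\cite{Fal08} let the
price depend on the change. In his model voters distribute points, and
each transfer of a point between two candidates has its own price. He
showed that a cheapest bribery of unweighted voters can then be found
by min-cost flow computations.

That algorithm needs prices to add up, and often they do not. Consider
a voter who approves of two candidates and could be talked into
approving of two others. Most of the expense lies in reaching this
voter, so the second transfer is much cheaper than the first. The same
effect occurs when individual prices do add up but the voting rule has
thresholds. In a head-to-head contest it may take a hundred changed
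votes to turn a loss into a tie, and just one more to turn the tie into
a win.

There is an obvious way to deal with such discounts: charge every
transfer its stand-alone price and compute a flow. If no bundle of
transfers is discounted by a factor larger than $\rho$, this is a
$\rho$-approximation. One would expect to do better. In set cover with
sets of size $k$, for example, ignoring the discounts gives ratio $k$,
while the greedy algorithm achieves $1+\ln k$.

We prove that in bribery one cannot do better, unless $\np=\zpp$. This
holds for \emph{every} price table separately, as long as the election
may also contain zero-price and unbribable voters. We thus obtain the
exact approximability of every finite set of subadditive price tables
(Theorem~\ref{thm:main}). For instance, in $k$-approval with equal
prices, where each voter has a list of the candidates that he or she is
willing to approve of, the best ratio is $k$.

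Our result also settles microbribery for the usual Copeland rule, in
which a tie is worth $\alpha=\frac12$. Polynomial-time algorithms are
known for $\alpha\in\{0,1\}$ and for an odd number of
voters~\cite{FHHR09}. An algorithm for $\alpha=\frac12$ was announced,
without proof, in~\cite[Theorem~3.6]{Fal08}. We show that this problem
is $\np$-complete even with unit prices, so the announced theorem fails
unless $\mathrm{P}=\np$. Moreover, flows give a $2$-approximation, and
no smaller constant is possible unless $\np=\zpp$
(Theorem~\ref{thm:copeland}).

The role of price functions has been studied for swap
bribery~\cite{EFS09} and for shift bribery~\cite{BCFNN16,FMS21}. The
closest problem outside of voting is fixed-charge flow, also called
minimum edge-cost flow~\cite{GJ79}. Replacing its charges by linear
costs is a classic idea~\cite{Bal61}, and Even, Kortsarz, and
Slany~\cite{EKS05} proved strong inapproximability when capacities are
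unbounded. We are not aware of an earlier tight bound for bounded
capacities; Corollary~\ref{cor:flow} gives one.

Our lower bound starts from the hardness of $2$-to-$1$
games~\cite{DKKMS18,KMS23}. We make points travel along long routes on
which they earn a discount whenever they meet, and we let meetings
correspond to satisfied constraints. The difficulty is that points are
anonymous. A point may leave its intended route at every step, so a
bribery need not resemble any labeling of the game. We show that, in a
suitable random network built from a game of small value, the union of
all routes is nevertheless almost a forest, and therefore meetings are
rare. Random sparsification and large girth have been used in hardness
proofs before, for example by Dinitz, Kortsarz, and Raz~\cite{DKR16}
and, in the case of sparsification, by Lee and Manurangsi~\cite{LM24}.

\section{Preliminaries}

We write $[t]=\{1,\ldots,t\}$, and $\mathbf{e}_i$ is the $i$th unit
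vector. In a $(k,b)$-election~\cite{Fal08} each voter divides exactly
$k$ points among the candidates and gives at most $b$ to any one of
them. All candidates with the highest total are winners. Thus
$k$-approval is the case $b=1$. Voters are unweighted throughout.

\begin{definition}
  A \emph{price table} consists of a vector $a\in\{0,\ldots,b\}^d$ with
  sum $k$ and a function $f$ from changes to nonnegative integers with
  $f(0)=0$. Here a \emph{change} is a vector $x\in\mathbb{Z}^d$ with
  sum $0$ such that $a+x\in\{0,\ldots,b\}^d$. A \emph{unit change} is a
  change of the form $\mathbf{e}_j-\mathbf{e}_i$ with $i\neq j$.
\end{definition}

We refer to the table simply as $f$. A voter with this table lists $d$
distinct candidates, currently gives $a_i$ points to the $i$th of them,
and casts $a+x$ instead if paid $f(x)$. The voter never gives points to
unlisted candidates. A \emph{free} voter has a table with $f\equiv0$,
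and a \emph{fixed} voter cannot be bribed. Both kinds are present in
the model of~\cite{Fal08}, as voters whose prices are zero or exceed
the budget.

A change $x$ moves $|x|=\sum_i\max(x_i,0)$ points. It can be written as
a sum of $|x|$ unit changes $x^1,\ldots,x^{|x|}$, each leading from a
negative to a positive coordinate of $x$. The \emph{undiscounted price}
$\lin(x)$ is the minimum of $\sum_s f(x^s)$ over all such ways of
writing $x$.

\begin{definition}
  A table $f$ is \emph{subadditive} if $f(x)\leq\sum_s f(x^s)$ whenever
  a change $x$ is a sum of any number of unit changes $x^s$. The
  \emph{discount} $\rho(f)$ is the least $\rho\geq1$ such that
  $\lin(x)\leq\rho f(x)$ for all changes $x$, and is $\infty$ if there
  is no such number.
\end{definition}

A flat price for all nonzero changes is subadditive. So is a
nondecreasing concave function of $|x|$, and so is a fixed fee added to
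transfer prices that obey the triangle inequality.

An \emph{$r$-approximation} for a minimization problem is a
deterministic polynomial-time algorithm that, on each feasible
instance, returns a solution of cost at most $r$ times the optimum. We
use the fact that an integral min-cost flow can be found in polynomial
time when supplies and capacities are integral~\cite{AMO93}. Recall
also that $\np\subseteq\mathrm{coRP}$ implies $\np=\zpp$.

A \emph{$2$-to-$1$ game} with parameter $R$ is a bipartite multigraph
$(U,W,E)$ together with a two-to-one map $\pi_e\colon[2R]\to[R]$ for
each edge $e$. We call the vertices \emph{variables}. Variables in $U$
take labels in $[2R]$, and those in $W$ take labels in $[R]$. Labels
$\ell$ for $u\in U$ and $\ell'$ for $w\in W$ satisfy an edge $e=uw$ if
$\pi_e(\ell)=\ell'$. So each label of either end of $e$ is compatible
with one or two labels of the other end. The \emph{value} of the game
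is the largest fraction of edges that one labeling satisfies.

\begin{theorem}[\cite{DKKMS18,KMS23}]\label{thm:games}
  For each $\delta>0$ there are an integer $R$ and a polynomial-time
  reduction from SAT to $2$-to-$1$ games with parameter $R$ that maps
  satisfiable formulas to games of value at least $1-\delta$ and
  unsatisfiable ones to games of value at most $\delta$.
\end{theorem}

The theorem is often stated with edge weights. These can be rounded and
replaced by parallel edges.

\section{Nonuniform Bribery with Discounts}

Fix $k$, $b$, and a finite nonempty set $\Gamma$ of price tables. In
\emph{$\Gamma$-bribery} we are given a $(k,b)$-election and a candidate
$p$. Each voter is free, is fixed, or has a table from $\Gamma$. A
bribery chooses a change for each voter who is not fixed, and it is
\emph{successful} if it makes $p$ a winner. We seek a successful
bribery of minimum total price. Let
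$\rho(\Gamma)=\max_{f\in\Gamma}\rho(f)$. The following is our main
result.

\begin{theorem}\label{thm:main}
  \begin{enumerate}
  \item[(a)] If all tables in $\Gamma$ are subadditive and
    $\rho(\Gamma)<\infty$, then $\Gamma$-bribery has a
    $\rho(\Gamma)$-approximation.
  \item[(b)] For every $\Gamma$ and every constant $r$ with
    $1\leq r<\rho(\Gamma)$, $\Gamma$-bribery has no $r$-approximation
    unless $\np=\zpp$.
  \end{enumerate}
\end{theorem}

Part (a) is an easy adaptation of the algorithm of~\cite{Fal08}, and we
dispose of it first. Part (b), which does not need subadditivity, takes
up most of this section.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
  We solve one flow problem for each possible final score $K$ of $p$.
  Each candidate is a node whose supply is its current score. It sends
  at most $K$ units to a common sink, and $p$ sends exactly $K$.
  Consider a voter $v$ with vector $a$, table $f$, and list
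  $c_1,\ldots,c_d$. For each $i\in[d]$ we add nodes $v_i^-$ and
  $v_i^+$, an arc $c_i\to v_i^-$ of capacity $a_i$, and an arc
  $v_i^+\to c_i$ of capacity $b-a_i$. For each unit change
  $\mathbf{e}_j-\mathbf{e}_i$ we add an arc $v_i^-\to v_j^+$ of capacity
  $k$ and cost $f(\mathbf{e}_j-\mathbf{e}_i)$ per unit. All other arcs
  cost nothing.

  An integral flow assigns to each voter a sum of unit changes, and by
  the capacities this sum is a change. The resulting bribery is
  successful, and by subadditivity it costs no more than the flow.
  Conversely, an optimal bribery yields a flow, for the right $K$, in
  which a voter's change $x$ costs $\lin(x)\leq\rho(\Gamma)f(x)$. So we
  return the bribery given by the cheapest flow over all $K$.
\end{proof}

This algorithm reads only the prices of unit changes. It therefore
works for arbitrary subadditive tables given in the input, with the
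largest discount among them as its ratio.

For the lower bound it is convenient to strip away the election. An
\emph{$f$-network} has a set of nodes, each with an excess
$\exc(c)\in\{-1,0,1\}$, where the excesses sum to zero. Nodes of excess
$1$ are \emph{sources} and nodes of excess $-1$ are \emph{sinks}. It has
\emph{wires}, which are ordered pairs of distinct nodes, and
\emph{gates}, which are pairwise disjoint $d$-tuples of distinct nodes.
A \emph{solution} consists of a set of used wires and a change of $f$
for each gate, subject to the following condition. If each used wire
moves one unit from its first node to its second, and each gate adds
its change to its nodes, then all excesses become zero. The cost of the
solution is the total price of the changes.

\begin{lemma}\label{lem:gap}
  Let $f$ be a table, let $x$ be a change with $L=|x|\geq2$, and let
  $0<\varepsilon<1$. There is a randomized polynomial-time algorithm
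  that maps a formula to an $f$-network and a positive integer $M$, at
  most the number of gates, with the following properties.
  \begin{enumerate}
  \item[(i)] If the formula is satisfiable, then there is always a
    solution that costs at most $(f(x)+\varepsilon)M$ and uses at most
    $4LM$ wires.
  \item[(ii)] If it is unsatisfiable, then with probability at least
    $\frac12$ every solution costs at least $(\lin(x)-\varepsilon)M$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Write $x=\sum_{j=1}^L(\mathbf{e}_{j^+}-\mathbf{e}_{j^-})$, where
  $j^+$ is a positive and $j^-$ a negative coordinate of $x$. Put
  $P(i,j)=f(\mathbf{e}_{j^+}-\mathbf{e}_{i^-})$. Then $\lin(x)$ is the
  value of the assignment problem with cost matrix $P$. By linear
  programming duality there are numbers $y_1,\ldots,y_L$ and
  $z_1,\ldots,z_L$ with
  \begin{equation}\label{eq:dual}
    y_i+z_j\leq P(i,j)\ \text{ for all } i,j,
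    \qquad \sum_i y_i+\sum_j z_j=\lin(x).
  \end{equation}
  Let $F\geq1$ bound all values of $f$ and all numbers $y_i+z_j$ from
  above. Define
  \[
    T=\lceil 2L^2F/\varepsilon\rceil,\qquad \Lambda=L^{LT},\qquad
    \eta=\frac1{2T},\qquad \theta=\frac{\eta^2}{\Lambda}.
  \]
  Choose $\delta>0$ so small that
  \begin{equation}\label{eq:delta}
    \delta TL^2F\leq\varepsilon
    \qquad\text{and}\qquad
    2^{2L+(4L+2)\Lambda}\,\exp(2L)\,
    \bigl(\Lambda^2L\delta/\theta\bigr)^{\theta}\leq\tfrac14 .
  \end{equation}
  Take $R$ from Theorem~\ref{thm:games}, and then an integer $S$ with
  $2^S\geq2R$. All of these numbers are constants. It is important that
  $\delta$ does not depend on $R$ or $S$. Let $(U,W,E)$ be the game
  obtained from the formula, and let $N=|E|$.

  \medskip\noindent\emph{The skeleton.}
  Start with the directed grid on $[T]^L$, whose \emph{$j$-arcs} lead
  from $t$ to $t+\mathbf{e}_j$. We increase its girth, which we measure
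  ignoring directions, by a standard covering construction. Given a
  graph with vertex set $V$ and arc set $A$, form the graph on
  $V\times\mathbb{Z}_2^A$ that has an arc from $(v,s)$ to
  $(v',s+\mathbf{e}_\sigma)$ for each arc $\sigma=(v,v')$ and each $s$.
  A cycle of the new graph projects to a closed nonbacktracking walk
  that uses each arc an even number of times. The arcs of this walk
  contain a cycle, so the girth at least doubles.

  Repeating this step gives a graph $H$ of constant size and of girth
  greater than $S+1$. Each vertex of $H$ has a \emph{position}
  $t\in[T]^L$, and all positions occur equally often. A vertex at
  position $t$ has one outgoing $j$-arc if $t_j<T$ and one incoming
  $j$-arc if $t_j>1$. Call it even or odd according to the parity of
  $\sum_jt_j$.

  \medskip\noindent\emph{Sites and links.}
  Over each even vertex of $H$ we place $\deg(u)$ \emph{sites} of type
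  $u$ for every $u\in U$. Over each odd vertex we place $\deg(w)$ sites
  of type $w$ for every $w\in W$. Sites inherit the position of their
  vertex. There are $N$ sites over each vertex, and we let $M$ be the
  total number of sites.

  For each arc $\sigma$ of $H$, each of its two ends, and each variable
  $v$ on the corresponding side of the game, choose a uniformly random
  bijection from the edges at $v$ to the sites of type $v$ over that
  end. All these choices are independent. Each pair $(\sigma,e)$ with
  $e\in E$ now determines a site over the tail of $\sigma$ and a site
  over its head. We call $(\sigma,e)$ a \emph{link} from the first site
  to the second, and a \emph{$j$-link} if $\sigma$ is a $j$-arc. The
  links over $\sigma$ form a perfect matching, and there are at most
  $LM$ links in all.

  \medskip\noindent\emph{The network.}
  For each site $g$ and each label $\ell$ of its type we create a gate
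  $(g,\ell)$. For each $j\in[L]$ this gate gets two further nodes,
  $\inn_j(g,\ell)$ and $\out_j(g,\ell)$. A wire called its
  \emph{input $j$} leads from $\inn_j(g,\ell)$ to node number $j^-$ of
  the gate. A wire called its \emph{output $j$} leads from node number
  $j^+$ to $\out_j(g,\ell)$.

  For each $j$-link $(\sigma,e)$ from $g$ to $g'$ and each pair of
  labels $\ell,\ell'$ that satisfies $e$, we add a \emph{cross wire}
  from $\out_j(g,\ell)$ to $\inn_j(g',\ell')$. We say that it lies over
  this link and over $\sigma$, and that it joins the two gates.

  Finally, let $g$ be a site at position $t$. For each $j$ with $t_j=1$
  we add a \emph{$j$-source} with wires to all nodes $\inn_j(g,\ell)$.
  For each $j$ with $t_j=T$ we add a \emph{$j$-sink} with wires from all
  nodes $\out_j(g,\ell)$. All other nodes have excess zero. For each $j$
  there are $M/T$ $j$-sources and as many $j$-sinks.

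  \medskip\noindent\emph{Satisfiable formulas.}
  The $j$-links partition the sites into paths of $T$ sites, which we
  call \emph{$j$-lines}. Take a labeling that violates at most
  $\delta N$ edges, and give each site the label of its type. At most
  $\delta LM$ links are violated. Along each $j$-line we send one unit
  from its source to its sink, using input $j$ and output $j$ of one
  gate at each site. If the line has no violated link, we use the gates
  named by the labeling. Otherwise we use any sequence of compatible
  labels.

  Different lines use different wires, and each of the $LM/T$ lines
  uses $3T+1\leq4T$ of them. Each gate has to make the sum of some of
  the vectors $\mathbf{e}_{j^+}-\mathbf{e}_{j^-}$. This sum lies
  coordinatewise between $0$ and $x$, so it is a change. If none of the
  $L$ lines through a site has a violated link, then the site costs
  $f(x)$. There are at most $T\delta LM$ other sites, and each costs at
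  most $LF$. Now (i) follows from~\eqref{eq:delta}.

  \medskip\noindent\emph{A property of the random links.}
  From here on, suppose that the game has value at most $\delta$. For a
  set $X$ of arcs of $H$, let $D_X$ be the undirected graph on the gates
  whose edges are the cross wires that do not lie over $X$. Call a set
  $Q$ of gates \emph{$X$-admissible} if it has at most $\Lambda$ gates
  at each site and every component of the induced graph $D_X[Q]$ has at
  least $S$ vertices. Say that $Q$ \emph{hits} a link if some cross wire
  over that link joins two gates of $Q$. We claim that with probability
  at least $\frac34$,
  \begin{equation}\label{eq:sparse}
    \text{for every $X$, every $X$-admissible set hits fewer than
      $\theta M$ links over $X$.}
  \end{equation}

  Fix $X$ and condition on the bijections for the arcs outside $X$. This
  determines $D_X$, a graph of maximum degree at most $4L$. We first
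  count the admissible sets. Such a set $Q$ has at most $\Lambda M$
  gates, and thus at most $\Lambda M/S$ components. Pick a root in each
  component. There are at most $(\Lambda+1)^M\leq2^{\Lambda M}$ ways to
  specify the number of roots at each site, and at most
  $(2R)^{\Lambda M/S}\leq2^{\Lambda M}$ ways to specify their labels. A
  breadth-first search from the roots recovers $Q$ if, at each gate that
  it visits, we supply $4L$ bits that say which neighbors are in $Q$. So
  there are at most $2^{(4L+2)\Lambda M}$ admissible sets.

  Next fix an admissible set $Q$ and a set $Y$ of
  $\mu=\lceil\theta M\rceil$ pairs $(\sigma,e)$ with $\sigma\in X$. To
  bound the probability that $Q$ hits all links in $Y$, consider a
  simpler experiment. In it, each link over $X$ chooses each of its two
  ends independently and uniformly among the sites of the proper type
  over the proper vertex. Conditioned on all the resulting maps being
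  bijections, this is the true distribution. Since
  $s!/s^s\geq\exp(-s)$, that condition has probability at least
  $\exp(-2N|X|)\geq\exp(-2LM)$.

  In the simpler experiment the links are hit independently, say with
  probabilities $p_{\sigma,e}$. For a fixed $\sigma\in X$, label the
  game at random as follows. Each variable picks a uniform site $g$ of
  its type over the proper end of $\sigma$, and then a uniform label
  $\ell$ with $(g,\ell)\in Q$, or an arbitrary label if there is none.
  An edge $e$ is satisfied with probability at least
  $p_{\sigma,e}/\Lambda^2$. Hence
  $\sum_e p_{\sigma,e}\leq\Lambda^2\delta N$, and the sum over all links
  over $X$ is at most $\Lambda^2\delta LM$. By the inequality of
  arithmetic and geometric means,
  \[
    \prod_{(\sigma,e)\in Y}p_{\sigma,e}
    \leq\Bigl(\frac{\Lambda^2\delta LM}{\mu}\Bigr)^{\mu}
    \leq\Bigl(\frac{\Lambda^2L\delta}{\theta}\Bigr)^{\theta M},
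  \]
  where we used that $\Lambda^2L\delta/\theta<1$ by~\eqref{eq:delta}. In
  the true distribution the probability is larger by a factor of at most
  $\exp(2LM)$. There are at most $2^{LM}$ choices for each of $X$ and
  $Y$. By the union bound and~\eqref{eq:delta},
  statement~\eqref{eq:sparse} fails with probability at most $4^{-M}$.
  This proves the claim. With polynomially many coin flips we can sample
  the bijections to within total variation distance $\frac14$, and
  then~\eqref{eq:sparse} still holds with probability at least
  $\frac12$.

  \medskip\noindent\emph{The shape of a solution.}
  Assume~\eqref{eq:sparse} and consider any solution. Since changes sum
  to zero, each gate uses as many inputs as outputs. Call this number
  its \emph{load}. A gate of load one that uses input $i$ and output $j$
  costs $P(i,j)$. Let $G$ be the undirected graph whose vertices are the
  gates of positive load and whose edges are the used cross wires. We
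  make three observations.

  First, for each $j$, exactly $M$ gates use input $j$ and exactly $M$
  use output $j$. To see this, take $1\leq s<T$ and consider all nodes,
  sources and sinks included, that belong to sites with $t_j\leq s$.
  This set contains all $M/T$ $j$-sources and no $j$-sinks. For
  $i\neq j$ it contains as many $i$-sources as $i$-sinks. No wire enters
  it, so exactly $M/T$ used wires leave it. The wires that leave it are
  the cross wires over the $j$-links from $t_j=s$ to $t_j=s+1$. Summing
  over $s$, we find $(T-1)M/T$ used cross wires over $j$-links. Adding
  the $j$-sources, or the $j$-sinks, gives $M$. In particular, the total
  load is $LM$ and $|E(G)|=LM-LM/T$.

  Second, the gates at any one site have total load at most $\Lambda$.
  Indeed, for each $j$ a site receives through inputs $j$ either one
  unit from a source or at most the total load of the preceding site on
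  its $j$-line. By induction, the total load of a site at position $t$
  is at most $L^{1+\sum_j(t_j-1)}\leq\Lambda$.

  Third, each vertex of $G$ has at most one incident edge over any given
  arc of $H$. This is because only one wire leaves $\inn_j(g,\ell)$ and
  only one enters $\out_j(g,\ell)$. Consequently, a cycle of $G$
  projects to a closed nonbacktracking walk in $H$. By the girth of $H$,
  the cycle has more than $S+1$ edges, and any $S+1$ consecutive edges
  of it lie over distinct arcs.

  \medskip\noindent\emph{Meetings are rare.}
  Let $q$ be the number of gates of load at least two. We claim that
  $q<2LM/T$. Suppose otherwise. Since $|V(G)|\leq LM-q$, we then have
  $|E(G)|-|V(G)|\geq LM/T=2\eta LM$.

  Put each arc of $H$ into a set $X$ independently with probability
  $\eta$, and let $G-X$ be $G$ without the edges over $X$. In any graph,
  the edges that lie on no cycle form a forest. So the expected number
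  of edges that lie on cycles of $G-X$ is at least
  \[
    (1-\eta)|E(G)|-|V(G)|\geq\eta LM .
  \]
  Call an edge of $G$ over an arc $\sigma$ \emph{good} if $\sigma\in X$
  and the edge lies on a cycle of $G-(X\setminus\{\sigma\})$. These two
  events are independent, and the second one holds whenever the edge
  lies on a cycle of $G-X$. So the expected number of good edges is at
  least $\eta^2LM$. Fix an $X$ with at least that many.

  Let $Q$ be the union of those components of $G-X$ that have at least
  $S$ vertices. By the second observation, $Q$ is $X$-admissible. Take a
  good edge over $\sigma$ and a cycle that witnesses this. By the third
  observation, the next $S$ edges of the cycle, in either direction, do
  not lie over $\sigma$, and so they belong to $G-X$. Thus both ends of
  the good edge are in $Q$. By the second and third observations, at
  most $\Lambda$ edges of $G$ lie over one link. Hence $Q$ hits at least
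  $\eta^2LM/\Lambda\geq\theta M$ links over $X$, which
  contradicts~\eqref{eq:sparse}.

  \medskip\noindent\emph{The cost.}
  Assign to each gate the sum of $y_i$ over its used inputs and of $z_j$
  over its used outputs. By the first observation and~\eqref{eq:dual},
  these amounts add up to $M\lin(x)$. A gate of load at most one costs
  at least its amount. Any other gate has nonnegative cost and an amount
  of at most $LF$. So the solution costs at least
  \[
    M\lin(x)-qLF\geq\bigl(\lin(x)-2L^2F/T\bigr)M
    \geq(\lin(x)-\varepsilon)M .
  \]
  This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
  Choose $f\in\Gamma$ and a change $x$ with $\lin(x)>rf(x)$. Then
  $|x|\geq2$. Choose $\varepsilon\in(0,1)$ with
  $r(f(x)+\varepsilon)<\lin(x)-\varepsilon$, and apply
  Lemma~\ref{lem:gap}.

  We turn the network into an election. Nodes become candidates, and
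  each gate becomes a voter with table $f$. For each wire from $c$ to
  $c'$ we create $k-1$ new nodes of excess zero and a free voter. This
  voter lists $c$, $c'$, and the new nodes, and gives one point to each
  of them except $c'$. Let $K$ exceed all scores so far, and add a
  candidate $p$. Using fixed voters, raise the score of $p$ to $K$ and
  the score of each node $c$ to $K+\exc(c)$. Each fixed voter gives one
  point to its target and one point to each of $k-1$ fresh candidates.

  No bribery changes the score of $p$ or the total score of the nodes,
  whose average is $K$. So a bribery is successful exactly if every node
  ends with score $K$. In that case the voter of a wire leaves its
  $k-1$ private nodes unchanged, and so it either does nothing or moves
  one point from $c$ to $c'$. Successful briberies thus correspond to
  solutions of the network, with equal costs.

  Run an $r$-approximation on this election, and accept if it returns a
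  successful bribery of cost less than $(\lin(x)-\varepsilon)M$. We
  always accept satisfiable formulas, and we reject unsatisfiable ones
  with probability at least $\frac12$. Hence
  $\np\subseteq\mathrm{coRP}$.
\end{proof}

Our first application combines the single price per voter
of~\cite{FHH09} with voters who refuse to support certain candidates.

\begin{corollary}
  Fix $k\geq2$ and $b\geq1$. Consider bribery in $(k,b)$-elections in
  which each voter is fixed or has one price for all changes within his
  or her list. This problem has a $k$-approximation and, unless
  $\np=\zpp$, no $r$-approximation for any constant $r<k$. For $b=1$
  this holds even if all voters have price one.
\end{corollary}

\begin{proof}
  Flat prices are subadditive and have discount at most $k$. The table
  with price one in which $a$ consists of $k$ ones and $k$ zeros has
  discount exactly $k$. This gives the first claim.

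  For the second, modify the election just constructed from this table.
  Give all voters price one, and let the formerly fixed voters list only
  the candidates they approve of. Replace each gate by a chain of $h$
  voters, as follows. Take sets $Z_0,\ldots,Z_h$ of $k$ nodes each,
  where $Z_0$ and $Z_h$ are the two halves of the gate and the others
  consist of new nodes of excess zero. Voter $s$ approves of $Z_{s-1}$
  and lists $Z_{s-1}\cup Z_s$. Scores are set as before. In a successful
  bribery all voters of a chain move equally many points, so the chain
  acts as a gate with flat price $h$. The two bounds of
  Lemma~\ref{lem:gap} become $(h(1+\varepsilon)+4k)M$ and
  $h(k-\varepsilon)M$. Their ratio tends to $k$ as $h\to\infty$ and
  $\varepsilon\to0$.
\end{proof}

In \emph{fixed-charge flow} we must send a given integral amount of
flow from $s$ to $t$ in a directed graph with integer capacities. Each
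arc has a nonnegative charge, which we pay once if the arc carries any
flow.

\begin{corollary}\label{cor:flow}
  For each fixed $k\geq2$, fixed-charge flow with capacities at most $k$
  has a $k$-approximation and, unless $\np=\zpp$, no $r$-approximation
  for any constant $r<k$.
\end{corollary}

\begin{proof}
  A set of arcs that supports a feasible flow also supports an integral
  one, so we may restrict attention to integral flows. Paying the charge
  for each unit then overestimates the cost by a factor of at most $k$,
  which gives the algorithm. For the lower bound, apply
  Lemma~\ref{lem:gap} to the table with $b=k$, $a=(k,0)$, and flat price
  one, and to $x=(-k,k)$. A gate is then an arc of capacity $k$ and
  charge one, and a wire is an arc of capacity one and charge zero. Join
  $s$ to the sources, and the sinks to $t$, by further wires, and ask
  for one unit of flow per source.
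\end{proof}

We now turn to Copeland elections. In the model of~\cite{FHHR09}, a
voter states for each pair of candidates which one he or she prefers,
and these answers need not be transitive. Every two candidates play a
\emph{contest} that is decided by majority. In Copeland$^\alpha$ the
winner of a contest gets one point, and in case of a tie both
candidates get $\alpha$ points. In \emph{microbribery} we flip
individual answers, at minimum total cost, so that $p$ has the highest
score, possibly together with others. In the \emph{priced} version each
flip has its own nonnegative integer price, and in the
\emph{unit-price} version each flip costs one.

\begin{theorem}\label{thm:copeland}
  Consider microbribery in Copeland$^{0.5}$ with $n$ voters.
  \begin{enumerate}
  \item[(a)] The priced version has a $\frac{2n}{n+2}$-approximation for
    even $n$, and can be solved exactly in polynomial time for odd $n$.
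  \item[(b)] Unless $\np=\zpp$, for each fixed even $n\geq4$ the priced
    version has no $r$-approximation for any constant
    $r<\frac{2n}{n+2}$, and for unbounded $n$ the unit-price version has
    no $r$-approximation for any constant $r<2$.
  \item[(c)] In both settings of (b), it is $\np$-complete to decide
    whether a given budget suffices.
  \end{enumerate}
\end{theorem}

\begin{proof}
  (a) Let $n$ be even. We double all scores, so that each contest
  distributes two points. As before, we guess the final score of $p$ and
  let points flow between the candidates. Suppose that $c$ beats $c'$
  with $n/2+h$ supporters, where $1\leq h\leq n/2$. Let $A$ be the total
  price of the $h$ cheapest flips among these supporters, and let $A'$
  be the next price, so that $A'\geq A/h$. A tie costs $A$ and a
  reversal costs $A+A'$. We add two unit-capacity arcs from $c$ to $c'$,
  of costs $A$ and $\max(A,A')$. For a tied contest we add a
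  unit-capacity arc in each direction, whose cost is that of the
  cheapest suitable flip.

  No outcome is underpriced by these arcs. Only reversals can be
  overpriced, and by a factor of at most
  $\frac{2h}{h+1}\leq\frac{2n}{n+2}$. For odd $n$ there are no ties, so
  with undoubled scores one arc per contest is exact, as
  in~\cite{FHHR09}.

  (b) For $h\geq2$ let $f_h$ be the table with $k=b=2$, $a=(2,0)$,
  $f_h(-1,1)=h$, and $f_h(-2,2)=h+1$. Given an $f_h$-network and an
  integer $B\geq h$, we build an election whose candidates include the
  nodes. Scores are again doubled. We first fix the outcomes of the
  contests, giving excess zero to all new nodes and to $p$.
  \begin{itemize}
  \item The first node of each gate beats the second. These are the
    \emph{gate contests}.
  \item For each wire from $c$ to $c'$ we add a node $c''$ that loses to
    $c$ and ties with $c'$. These are the \emph{wire contests}.
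  \item For each wire we also join $c''$ and $c'$ by a path of $B+1$
    tied contests through new nodes. We pair up the sources with the
    sinks arbitrarily, and join each pair by such a path as well.
  \item All remaining contests among the nodes and $p$ get arbitrary
    winners.
  \end{itemize}
  Let $s(c)$ be the score of $c$ so far. Thanks to the paths, exactly
  the sources and the sinks have an odd number of ties. Therefore
  $m(c)=(s(c)-\exc(c))/2$ is a nonnegative integer. For each node $c$,
  and for $c=p$, add $m(c)$ padding candidates that beat $c$ and lose to
  all others among the nodes and $p$. Contests between padding
  candidates get arbitrary winners. If there are $m$ padding candidates,
  then each node $c$ has score $2m+\exc(c)$, candidate $p$ has score
  $2m$, and each padding candidate has score at most $2m$.

  Since votes need not be transitive, we may choose them separately for
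  each contest. In the priced version we take $n=2h$ voters and make all
  untied contests unanimous. A flip costs one in a gate contest, zero in
  a wire contest, and $B+1$ elsewhere. In the unit-price version we take
  $n=2(B+1)$ voters. The winner has $n/2+h$ supporters in a gate
  contest, $n/2+1$ in an untied wire contest, and $n$ in every other
  untied contest. In both versions the prices of the outcomes of a gate
  contest are given by $f_h$.

  A solution of cost $C$ that uses $\omega$ wires yields a successful
  bribery of cost $C$ in the priced version and of cost $C+2\omega$ in
  the unit-price version. Conversely, consider a successful bribery of
  cost at most $B$. It can alter the outcomes only of gate, wire, and
  path contests. So $p$ keeps its score and the nodes keep their total,
  and hence every node ends with score exactly $2m$. On each path either
  all $B+1$ outcomes change or none does, and so none does. Each node
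  $c''$ gains zero, one, or two points from $c$ and can pass at most one
  to $c'$, so each wire carries zero units or one. We obtain a solution
  of the network, and the bribery costs at least the corresponding $C$
  or $C+2\omega$.

  Now apply Lemma~\ref{lem:gap} to $f_h$ and $x=(-2,2)$, and take
  $B=2hM$. For an unsatisfiable formula, with probability at least
  $\frac12$ every successful bribery costs at least $(2h-\varepsilon)M$.
  For a satisfiable one, the optimum is at most $(h+1+\varepsilon)M$ in
  the priced version and at most $(h+17+\varepsilon)M$ in the unit-price
  version. As $\varepsilon\to0$, the first gap tends to
  $\frac{2h}{h+1}=\frac{2n}{n+2}$. As $h\to\infty$, the second tends to
  $2$. We conclude as in Theorem~\ref{thm:main}(b).

  (c) Membership in $\np$ is clear. We reduce from four-dimensional
  matching, which is $\np$-hard by duplicating a coordinate in
  three-dimensional matching~\cite{GJ79}. Let each of the four parts
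  have $q\geq1$ elements. The elements of the first two parts become
  sources and the others become sinks. Each quadruple becomes an
  $f_h$-gate, with wires from its two sources to the first node and from
  the second node to its two sinks. Every solution uses $4q$ wires and
  moves $2q$ units through gates. Since $h>(h+1)/2$, it costs at most
  $(h+1)q$ exactly if each gate moves zero or two units. Such a solution
  exists if and only if there is a perfect matching. We apply the
  construction of part (b), with budget $B=(h+1)q$ and $h=n/2$ in the
  priced version, and with budget $B=(h+1)q+8q$ and $h=2$ in the
  unit-price version.
\end{proof}

This completes the picture for priced microbribery. For
$\alpha\in\{0,1\}$ it is solvable in polynomial
time~\cite{FHHR09,Fal08}. For rational $\alpha\in(0,1)$ other than
$\frac12$, coalitional manipulation with possibly intransitive votes is
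$\np$-complete~\cite{FHS10}. Pricing the manipulators' flips at zero
and all other flips at one shows that, for these $\alpha$, no finite
ratio is achievable unless $\mathrm{P}=\np$.

\section{Discussion and Open Problems}

We have shown that, assuming $\np\neq\zpp$, the flow technique for
nonuniform bribery remains the best possible when prices are merely
subadditive. In the worst case no efficient algorithm can collect any
fixed fraction of the available discount. The same phenomenon
determines the approximability of microbribery under the usual Copeland
rule.

Several questions remain. Our lower bound applies to all tables, but
our algorithm needs subadditivity, and we do not know the best ratio
for general tables that mix discounts with surcharges. We also do not
treat free-form elections, where points may be withheld. Discounts can
be exploited there: if each voter can be paid to withdraw two points,
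one obtains a matching-type covering problem. Our gap reduction is
randomized, and it would be good to have the same bounds under the
assumption $\mathrm{P}\neq\np$. Finally, we leave open the best ratio
for unit-price microbribery in Copeland$^{0.5}$ with a fixed even
number $n\geq4$ of voters.

\small
\begin{thebibliography}{DKKMS18}

\bibitem[AMO93]{AMO93}
R.~Ahuja, T.~Magnanti, and J.~Orlin.
\emph{Network Flows: Theory, Algorithms, and Applications}.
Prentice-Hall, 1993.

\bibitem[Bal61]{Bal61}
M.~Balinski.
Fixed-cost transportation problems.
\emph{Naval Research Logistics Quarterly}, 8(1):41--54, 1961.

\bibitem[BCFNN16]{BCFNN16}
R.~Bredereck, J.~Chen, P.~Faliszewski, A.~Nichterlein, and R.~Niedermeier.
Prices matter for the parameterized complexity of shift bribery.
\emph{Information and Computation}, 251:140--164, 2016.

\bibitem[DKKMS18]{DKKMS18}
I.~Dinur, S.~Khot, G.~Kindler, D.~Minzer, and M.~Safra.
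Towards a proof of the 2-to-1 games conjecture?
In \emph{Proceedings of STOC}, 2018.

\bibitem[DKR16]{DKR16}
M.~Dinitz, G.~Kortsarz, and R.~Raz.
Label cover instances with large girth and the hardness of approximating
basic $k$-spanner.
\emph{ACM Transactions on Algorithms}, 12(2), 2016.

\bibitem[EFS09]{EFS09}
E.~Elkind, P.~Faliszewski, and A.~Slinko.
Swap bribery.
In \emph{Proceedings of SAGT}, 2009.

\bibitem[EKS05]{EKS05}
G.~Even, G.~Kortsarz, and W.~Slany.
On network design problems: Fixed cost flows and the covering Steiner
problem.
\emph{ACM Transactions on Algorithms}, 1(1):74--101, 2005.

\bibitem[Fal08]{Fal08}
P.~Faliszewski.
Nonuniform bribery.
In \emph{Proceedings of AAMAS}, 2008.
Theorem numbers refer to the version of November 2007, arXiv:0711.4924.

\bibitem[FHH09]{FHH09}
P.~Faliszewski, E.~Hemaspaandra, and L.~Hemaspaandra.
How hard is bribery in elections?
\emph{Journal of Artificial Intelligence Research}, 35:485--532, 2009.

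\bibitem[FHHR09]{FHHR09}
P.~Faliszewski, E.~Hemaspaandra, L.~Hemaspaandra, and J.~Rothe.
Llull and Copeland voting computationally resist bribery and
constructive control.
\emph{Journal of Artificial Intelligence Research}, 35:275--341, 2009.

\bibitem[FHS10]{FHS10}
P.~Faliszewski, E.~Hemaspaandra, and H.~Schnoor.
Manipulation of Copeland elections.
In \emph{Proceedings of AAMAS}, 2010.

\bibitem[FMS21]{FMS21}
P.~Faliszewski, P.~Manurangsi, and K.~Sornat.
Approximation and hardness of shift-bribery.
\emph{Artificial Intelligence}, 298, 2021.

\bibitem[GJ79]{GJ79}
M.~Garey and D.~Johnson.
\emph{Computers and Intractability}.
W.~H.~Freeman, 1979.

\bibitem[KMS23]{KMS23}
S.~Khot, D.~Minzer, and M.~Safra.
Pseudorandom sets in Grassmann graph have near-perfect expansion.
\emph{Annals of Mathematics}, 198(1):1--92, 2023.

\bibitem[LM24]{LM24}
E.~Lee and P.~Manurangsi.
Hardness of approximating bounded-degree Max 2-CSP and independent set
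on $k$-claw-free graphs.
In \emph{Proceedings of ITCS}, 2024.

\end{thebibliography}
\end{document}
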